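# Strong Lottery Ticket Hypothesis without Pruning: Exact Representation by ε-Perturbation Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong Lottery Ticket Hypothesis (LTH) with $\varepsilon$-perturbation (Xiong et al., 2023) fits a target by two operations on a random network: each weight may move by at most $\varepsilon$, and each weight may be deleted. We remove the second operation and ask: *Can a small perturbation of a dense random network reproduce the target on its own? If so, what does pruning buy?*

We show that perturbation alone suffices, with zero error. With high probability, a random ReLU network of width $\tilde O(d/\varepsilon^2)$ is within $\varepsilon$, in every weight, of a network that equals any given target of width $d$ on the whole input space. The number of extra layers is polynomial in the input dimension and $\log(1/\varepsilon)$. For fixed $\varepsilon$, nine extra layers and polynomial width also suffice. Pruning still matters in two ways. Without it, two-layer candidates need exponential width, and candidates whose depth is small relative to their width need size polynomial in $1/\varepsilon$.

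## 1 Introduction

The strong LTH says that a large enough random network can be turned into an approximation of a given target by deleting weights (Zhou et al., 2019; Ramanujan et al., 2020). A logarithmic over-parameterization is enough (Pensia et al., 2020; Orseau et al., 2020). As a model of pre-training, Xiong et al. (2023) let every weight move by at most $\varepsilon$ before the mask is applied. Their bound on the required width decreases with $\varepsilon$. In their experiments, so does the best pruning level.

When $\varepsilon=0$, the mask does all the work. When $\varepsilon$ is large enough to erase the initialization, the mask is redundant. We study a small $\varepsilon$ and no mask. Here most weights keep their signs and nearly their values, so every neuron stays densely and randomly connected. The effect of these connections has to be cancelled at all inputs at once.

> *Can a small perturbation of a dense random network reproduce the target on its own? If so, what does pruning buy?*

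The main obstacle is the first layer. With a mask, two neurons recover an input coordinate through $x_j=\sigma(x_j)-\sigma(-x_j)$. Without a mask, each neuron bends along its own random hyperplane, and in high dimension no small perturbation aligns two of them. The later layers must undo all these bends. Our contributions are as follows.

- We prove that a random ReLU layer, after a small perturbation, has an exact left inverse computed by a small ReLU network (Theorem 1).
- We prove that an $\varepsilon$-perturbation of a dense random network represents every target exactly, at width $\tilde O(d/\varepsilon^2)$, or at polynomial width with nine extra layers when $\varepsilon$ is fixed. For uniform error $\eta$, width $\tilde O(d/\varepsilon^2)$ and $O(\log(1/\eta))$ extra layers suffice (Theorem 2).
- We prove that without pruning the usual two-layer block fails below exponential width, and that a polynomial dependence on $1/\varepsilon$ cannot be avoided at depth up to a constant times the width (Theorem 3).

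## 2 Related Works

**Strong Lottery Ticket Hypothesis.** Malach et al. (2020) gave the first proof. Pensia et al. (2020) obtained logarithmic over-parameterization from the subset sum theorem of Lueker (1998), and Burkholz (2022) reduced the extra depth to one layer by keeping several copies of each target neuron. Kumar and Natale (2026) obtain exact representation when the weights are quantized. All these results, like those of Xiong et al. (2023), use the mask to remove unwanted connections.

**Approximation near initialization.** The closest work is that of Bailey et al. (2019). They add corrections of small Frobenius norm to a Gaussian network and spread each target weight over many candidate weights, an idea we also use in Lemma 1. Their error is measured in $L^2$ for an input distribution fixed in advance. It is proportional to the scale of the output layer, and the width grows as this scale shrinks. They leave uniform approximation unresolved. Our error is zero at every input, and our initialization is not rescaled.

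Giannou et al. (2023) and Zeng and Lee (2024) represent targets exactly by tuning normalization layers or adding low-rank updates. Their changes are not required to be small. In particular, they use large biases to keep ReLUs in the linear regime. We borrow the idea of making a layer linear, but we cannot apply it to the first layer. We know of no earlier exact representation by an entrywise small change of a dense random network.

**Inverting ReLU layers.** A Gaussian ReLU layer is injective once it expands the dimension by a large enough constant (Puthawala et al., 2022), and Xie (2026) identifies the threshold. The input can then be recovered by solving a linear system on the active neurons (Lei et al., 2019; Haider et al., 2023). This system changes with the input. We need a single small ReLU network that performs the recovery for all inputs.

## 3 Notations and Setup

**Notation.** We write $\sigma(a)=\max\{0,a\}$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The all-ones vector is $\mathbf 1$ and the standard basis vectors are $e_j$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $\varepsilon,\delta,\eta\in(0,\frac12]$. A *$(w,T,B)$-network* is a bias-free ReLU multi-layer perceptron with $T$ hidden layers, all layer sizes at most $w$, and all weights in $[-B,B]$.

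**Setup.** The target and the perturbed candidate are
$$f(x)=W^L\sigma\big(\cdots\sigma(W^1x)\big),\qquad g_{\mathcal Y}(x)=(U^D+Y^D)\,\sigma\big(\cdots\sigma((U^1+Y^1)x)\big).$$
Both map $\mathbb R^{d_0}$ to $\mathbb R^{d_L}$.

**Assumption 1.**

(a) All layer sizes $d_0,\dots,d_L$ of $f$ are at most $d$, and $\|W^\ell\|_{\max}\le1$ for all $\ell$.

(b) Every hidden layer of the candidate has $n$ neurons, and the entries of $U^1,\dots,U^D$ are independent $\mathrm{Unif}[-1,1]$ variables.

(c) A perturbation $\mathcal Y=\{Y^\ell\}_{\ell=1}^D$ is *feasible* if $\|Y^\ell\|_{\max}\le\varepsilon$ for all $\ell$.

**Remark 1.** *Part (a) includes all the targets of Xiong et al. (2023), and part (c) is their general definition of an $\varepsilon$-perturbation. For convenience, their analysis freezes the odd layers at constant rows $\pm\mathbf 1$. Without a mask, such a network would see only $\sum_jx_j$. We therefore use the fully random initialization of Pensia et al. (2020).*

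## 4 Inverting a ReLU Layer with ε-Perturbation

Given $h=\sigma(Ux)$, we want a ReLU network that returns $x$. The usual inverse has a separate linear piece for each activation pattern, and its slopes are ratios of determinants. A ReLU network has no operation that divides by an input-dependent number. The perturbation lets us avoid this division.

**Theorem 1.** *In each case below there are $m\ge d_0$ and $w,T,B$, depending only on $d_0,\varepsilon,\delta$ and, in (c), on $\eta$, with the following property. Let $U\in\mathbb R^{m\times d_0}$ have independent $\mathrm{Unif}[-1,1]$ entries. With probability at least $1-\delta$, there are a matrix $\tilde U$ with $\|\tilde U-U\|_{\max}\le\varepsilon$ and a $(w,T,B)$-network $\Psi$ such that:*

*(a) $\Psi(\sigma(\tilde Ux))=x$ for all $x$, where*
$$m\le(2d_0)^{C/\varepsilon^2}\log(2/\delta),\qquad w=2m,\qquad T=3,\qquad B=32m^2.$$

*(b) $\Psi(\sigma(\tilde Ux))=x$ for all $x$ and $\|\tilde U-U\|\le\sqrt m$, where*
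$$m,w\le C\big(d_0+\log\tfrac1\delta\big),\qquad T\le\big(d_0+\log\tfrac1{\varepsilon\delta}\big)^C,\qquad B=12.$$

*(c) $\tilde U=U$ and $\|\Psi(\sigma(Ux))-x\|\le\eta\|x\|$ for all $x$, where*
$$m,w\le C\big(d_0+\log\tfrac1\delta\big),\qquad T\le C\log\tfrac1\eta,\qquad B=1.$$

*Sketch of proof.* The full proof is in Appendix A.

1. Suppose the rows of $\tilde U$ satisfy $\sum_i\lambda_i\tilde u_i=e_j$, and all neurons with $\lambda_i\ne0$ are active. Then $x_j=\sum_i\lambda_ih_i$. A telescoping identity glues such local formulas together without error, even where their regions meet.
2. For (a), we plant these relations in groups of $O(\varepsilon^{-2}\log 2d_0)$ rows. With enough groups, every input activates one group completely.
3. For (b), we round $U$ to a grid. Any tenth of the rescaled rows then generates a lattice whose index has only bounded prime factors. One denominator therefore serves all activation patterns, and a Boolean circuit computes the numerators.
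4. For (c), we unroll a standard contracting iteration.

**Remark 2.** *In (b), the width of $\Psi$ does not depend on $\varepsilon$, and its depth is polylogarithmic in $1/\varepsilon$. The factor $\varepsilon^{-2}$ in the next section comes from placing $\Psi$ and $f$ inside dense random layers.*

## 5 Strong Lottery Ticket Hypothesis without Pruning

We begin with a single weight. Without a mask, the perturbed subset sum problem of Xiong et al. (2023) has to use every candidate.

**Lemma 1.** *Let $u_1,\dots,u_k$ be independent $\mathrm{Unif}[-1,1]$ variables, with $k\ge2B/\varepsilon$. With probability at least $1-2e^{-\varepsilon^2k/8}$, every $z\in[-B,B]$ equals $\sum_i(u_i+y_i)$ for some $y\in[-\varepsilon,\varepsilon]^k$.*

*Proof.* By Hoeffding's inequality, $|\sum_iu_i|\le\varepsilon k/2$ with the stated probability. Take $y_i=(z-\sum_lu_l)/k$. ∎

Split each hidden layer into $w$ fixed blocks of size at least $\lfloor n/w\rfloor$. We say that a layer *stores* a function $z(x)\in\mathbb R^w$ if, for all $x$, every neuron in block $j$ outputs $z_j(x)$. If one layer stores $z$, Lemma 1 lets the next layer store $\sigma(Wz)$ for any $W$ with $\|W\|_{\max}\le B$.

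The first layer does not store anything in this sense, because its $n$ neurons compute $n$ different functions. The next lemma isolates $m$ of them and cancels the others exactly.

**Lemma 2.** *Let $d_0\le m\le w\le n$ and $n\ge Cm\varepsilon^{-2}\log(n/\delta)$. Suppose that $Y^1$ depends only on $U^1$, vanishes outside its first $m$ rows, and satisfies $\|Y^1\|\le\sqrt n$. Put $h=\sigma((U^1+Y^1)x)$. With probability at least $1-\delta$, there are $Y^2,\dots,Y^5$ with entries in $[-\varepsilon,\varepsilon]$ under which hidden layer 5 stores $(h_1,\dots,h_m,0,\dots,0)\in\mathbb R^w$.*

*Sketch of proof.* The full proof is in Appendix B. Since $h\ge0$, raising all weights of layer 2 by about $\varepsilon/2$ keeps that layer active at every input. A further low-rank change makes $m+1$ neurons of layer 3 output $\sum_{i\le n}h_i$ and $\varepsilon h_1,\dots,\varepsilon h_m$. Lowering the weights of the other neurons silences them. The first of these $m+1$ signals dominates the rest, so layer 4 acts as a fixed random linear map. Each neuron of layer 5 can then be steered to the signal we want.

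**Theorem 2.** *Under Assumption 1, consider the following conditions.*

*(a) $D\ge L+9$ and $n\ge(2d_0)^{C/\varepsilon^2}\,d\,\log^3(2dD/\delta)$.*

*(b) $D\ge L+\big(d_0+\log\frac1{\varepsilon\delta}\big)^C$ and*
$$n\ge\frac{C\,(d+\log(1/\delta))}{\varepsilon^2}\,\log\frac{dD}{\varepsilon\delta}.\tag{1}$$

*(c) $D\ge L+C\log(1/\eta)$ and (1) holds.*

*Under (a) or (b), with probability at least $1-\delta$, every target $f$ has a feasible $\mathcal Y$ with*
$$g_{\mathcal Y}(x)=f(x)\qquad\text{for all }x\in\mathbb R^{d_0}.$$
*Under (c), with probability at least $1-\delta$, every $1$-Lipschitz target has a feasible $\mathcal Y$ with $\sup_{\|x\|\le1}\|g_{\mathcal Y}(x)-f(x)\|\le\eta$. In all cases, only the last $L$ matrices of $\mathcal Y$ depend on $f$.*

*Sketch of proof.* We perturb $m$ rows of the first layer by Theorem 1 and store their outputs by Lemma 2. Lemma 1 then runs $\Psi$, followed by $f$, using one candidate layer per layer. Details are in Appendix B.

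**Remark 3.** *By (b), at sufficient depth, a box of radius $\tilde O(\sqrt{d/n})$ around the initialization contains an exact copy of every target of width $d$. This box is the constraint set of the projected gradient descent of Xiong et al. (2023). If the labels come from such a target, the box contains a point of zero population loss for every input distribution, and no mask can improve on that point.*

## 6 What Pruning Buys

The constructions of Pensia et al. (2020) and Xiong et al. (2023) replace each linear map by a two-layer block. We show that this block fails without a mask, and that additional depth up to $cn$ does not make the cost logarithmic in $1/\varepsilon$.

**Theorem 3.** *Let Assumption 1(b) and (c) hold.*

*(a) Let $D=2$ and $2\le n\le e^{cd_0}$. With probability at least $1-2e^{-cd_0}-e^{-cn}$, every feasible $\mathcal Y$ and every matrix $W$ satisfy*
$$\sup_{\|x\|\le1}\|g_{\mathcal Y}(x)-Wx\|\ge\frac{c\sqrt n}{(\log n)^{3/4}}.$$

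*(b) Let $2\le D\le cn$ and $\varepsilon\le c(nD)^{-5/2}$. With probability at least $3/4$, every feasible $\mathcal Y$ has $\|g_{\mathcal Y}(e_1)\|\ge2$. Hence every $1$-Lipschitz target is missed by at least $1$.*

*Sketch of proof.* In (a), the perturbed rows remain separated in angle, so the high-degree Hermite components of the neurons cannot cancel. In (b), the perturbation cannot switch any neuron on or off at $e_1$, and it changes the first output by at most half. The full proof is in Appendix C.

**Remark 4.** *Part (a) holds even for $\varepsilon=\frac12$. Both parts use the unnormalized scale of Assumption 1. Multiplying the output by a small factor multiplies the bound in (a) by that factor, so exact representation of linear maps remains impossible. With pruning, two layers and width $O(d\log(d/\eta))$ approximate every linear contraction for all $\varepsilon\ge0$ (Pensia et al., 2020).*

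## 7 Concluding Remarks

Once weights may move by $\varepsilon$, the strong LTH no longer needs its mask. A dense random network can be perturbed into an exact copy of the target. Pruning saves depth and removes a polynomial dependence on $1/\varepsilon$.

Our bounds on that dependence do not match. For fixed target dimensions, $nD=\tilde O(\varepsilon^{-2})$ suffices, while $nD=\Omega(\varepsilon^{-2/5})$ is necessary when $D\le cn$. We also do not know whether exact representation is possible with constant extra depth and width polynomial in both $d$ and $1/\varepsilon$. Finally, these are existence results with unoptimized constants. We ran no experiments and do not claim that gradient descent finds these perturbations.

## Appendix A: Proof of Theorem 1

The appendices use four standard facts, with theorem numbers from Vershynin (2018).

- **(F1) Hoeffding.** Let $X$ be a centered sum of independent variables, the $i$-th lying in an interval of length $2|a_i|$. Then $\mathbb Ee^{sX}\le e^{s^2\|a\|^2/2}$ and $\mathbb P(|X|>t\|a\|)\le2e^{-t^2/2}$.
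- **(F2) Singular values** (Theorem 4.6.1). With probability at least $1-2e^{-t^2}$, all singular values of an $N\times k$ matrix of independent $\mathrm{Unif}[-1,1]$ entries, $N\ge k$, are within $C(\sqrt k+t)$ of $\sqrt{N/3}$.
- **(F3) Uniform convergence** (Theorem 8.3.23 and the bounded differences inequality). Take $N\ge C\gamma^{-2}(k+\log(1/\delta))$ i.i.d. points in $\mathbb R^k$. With probability at least $1-\delta$, every Boolean combination of three halfspaces has empirical frequency within $\gamma$ of its probability.
- **(F4) Chaining** (Theorem 8.1.6, applied on the unit ball). Let $\phi:\mathbb R^k\to\mathbb R^N$ be positively homogeneous and $\Lambda$-Lipschitz. Let $\xi$ have independent entries with $\mathbb Ee^{s\xi_j}\le e^{\nu^2s^2/2}$ for all $s$. With probability at least $1-2e^{-t^2}$, we have $|\xi^\top\phi(x)|\le C\nu\Lambda(\sqrt k+t)\|x\|$ for all $x$.

Write $u_i$ and $\tilde u_i$ for the rows of $U$ and $\tilde U$. In this appendix, $h=\sigma(\tilde Ux)$ and $r=\sum_{i\le m}h_i$. Bias-free networks vanish at the origin, so we assume $x\ne0$.

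**Lemma 3.** *For fixed $a,b\in\mathbb R^{d_0}$, each row satisfies*
$$|u_i^\top a|\ge\|a\|/4\quad\text{and}\quad u_i^\top b\ge0\tag{2}$$
*with probability at least $0.11$. If $m\ge C(d_0+\log(1/\delta))$, then with probability at least $1-\delta$, for all $a,b$ at least $m/10$ rows satisfy (2). In particular, for all $x$ at least $m/10$ rows have $u_i^\top x\ge\|x\|/4$.*

*Proof.* For unit $a$, the variable $Z=u_i^\top a$ has $\mathbb EZ^2=\frac13$ and $\mathbb EZ^4\le\frac13$. The Paley–Zygmund inequality gives $\mathbb P(|Z|\ge\frac14)\ge\frac13(\frac{13}{16})^2>0.22$. By the symmetry $u_i\mapsto-u_i$, the second condition removes at most half of this probability. Apply (F3) with $\gamma=0.01$. For the last claim, take $a=b=x$. ∎

**Lemma 4 (gluing).** *Let $|z|\le r$, and let $\gamma_1,\dots,\gamma_R\ge0$ have sum at least $r$. Let $v_1,\dots,v_R$ be real numbers with $v_t=z$ whenever $\gamma_t>0$. Put $\theta_t=-r+2\sum_{s\le t}\gamma_s$. Then*
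$$z=-r+\sum_{t=1}^R\big[\sigma(v_t-\theta_{t-1})-\sigma(v_t-\theta_t)\big].\tag{3}$$

*Proof.* If $\gamma_t=0$, the $t$-th term vanishes whatever $v_t$ is. We may therefore replace every $v_t$ by $z$. Since $\theta_0=-r\le z\le\theta_R$, the sum telescopes to $z+r$. ∎

### A.1 Three hidden layers

Let $k$ be the least even integer above $C\varepsilon^{-2}\log(2d_0)$, and set
$$R=\Big\lceil2\cdot10^k\log\big(d_0(96\sqrt{d_0})^{d_0}/\delta\big)\Big\rceil,\qquad m=d_0Rk.$$
This $m$ obeys the bound in (a). Split the rows into groups of size $k$, and assign $R$ groups to each coordinate $j$. In each group, fix signs $\lambda_i=\pm1$, half of each kind. For a group $G$ assigned to $j$, put
$$s_G=\frac1k\Big(\sum_{i\in G}\lambda_iu_i-e_j\Big).$$
Call $G$ *valid* if $\|s_G\|_\infty\le\varepsilon$. In a valid group set $\tilde u_i=u_i-\lambda_is_G$, so that $\sum_{i\in G}\lambda_i\tilde u_i=e_j$. Leave the other groups unchanged.

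Fix a unit vector $x$ and a group $G$. By Lemma 3, with probability at least $10^{-k}$ all its rows have $u_i^\top x\ge\frac14$. Condition on this event. The rows remain i.i.d. and the signs are balanced, so $\sum_i\lambda_iu_i$ still has mean zero.

By (F1), the $\ell_\infty$ norm of this sum exceeds $\varepsilon k/2$ with conditional probability at most $2d_0e^{-\varepsilon^2k/8}\le\frac14$. The conditional second moment of $u_i^\top x$ is at most $10/3$. By Chebyshev's inequality, $|\sum_i\lambda_iu_i^\top x|>k/16$ has conditional probability at most $1000/k\le\frac14$. Outside these two events, $G$ is valid and $|s_G^\top x|\le\frac18$. Thus, with probability at least $10^{-k}/2$, the group is valid and all its rows have $\tilde u_i^\top x\ge\frac18$.

Take a $1/(32\sqrt{d_0})$-net of the sphere with at most $(96\sqrt{d_0})^{d_0}$ points. The groups are independent. By the choice of $R$, with probability at least $1-\delta$ every coordinate and every net point have such a group. Since $\|\tilde u_i\|\le2\sqrt{d_0}$, for every $j$ and every $x$ some valid group assigned to $j$ has $h_i\ge\|x\|/16$ for all its members. In particular, $\|x\|\le r\le2m^2\|x\|$.

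For each valid group define
$$v_G=\sum_{i\in G}\lambda_ih_i,\qquad\gamma_G=\sigma\Big(r-\sum_{i\in G}\sigma(r-32m^2h_i)\Big).$$
If $\gamma_G>0$, then all $h_i$ in $G$ are positive, so $v_G=x_j$. The group found above has $\gamma_G=r$. Lemma 4, applied to the valid groups assigned to $j$, returns $x_j$.

Two hidden layers compute the $\gamma_G$ while carrying $h$. A third computes $r$ and the terms of (3). The width is at most $2m$, and the weights are at most $32m^2$ in absolute value. This proves (a).

### A.2 Linear width

Let $m$ be the least multiple of $40$ above $C(d_0+\log(1/\delta))$. Set
$$p_0=2^{83},\qquad q=\lceil p_0d_0/\varepsilon\rceil,\qquad Q=(p_0!)^{\lceil2d_0\log_2q\rceil}.$$
Let $a_i=\lfloor qu_i\rfloor$, entrywise, and $\tilde u_i=a_i/q$. Each entry moves by at most $\varepsilon$, and each row by at most $\frac18$ in norm. Hence $\|\tilde U-U\|\le\sqrt m$. By Lemma 3, with probability at least $1-\delta/2$,
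$$\text{for every }x,\text{ at least }m/10\text{ indices have }h_i\ge\|x\|/8.\tag{4}$$
On this event, $\|x\|\le r\le m^2\|x\|$.

**Lemma 5 (common denominator).** *With probability at least $1-\delta/2$, for every $I\subseteq[m]$ with $|I|\ge m/10$, the lattice generated by $\{a_i\}_{i\in I}$ contains $Q\mathbb Z^{d_0}$.*

*Proof.* The entries of the $a_i$ are independent and uniform on $\{-q,\dots,q-1\}$. Modulo a prime $p$, a fixed proper subspace therefore contains $a_i$ with probability at most $\pi_p=2/\min\{p,2q\}$.

Let $s=m/20$, which is at least $2d_0+4$. If $s$ given rows fail to span $\mathbb F_p^{d_0}$, then at least $s/2$ of them lie in the span of their predecessors while that span is proper. This has probability at most $2^s\pi_p^{s/2}=(4\pi_p)^{s/2}$.

Fix $I$ of size $2s$ and split it into halves. Using any one prime above $2q$, we see that the first half has rank $d_0$ over $\mathbb Q$, except with probability $(4/q)^{s/2}$. Condition on such a first half, and choose a nonzero $d_0\times d_0$ minor $\Delta$ of it. Hadamard's inequality gives $|\Delta|\le q^{2d_0}$, so $\Delta$ has at most $2d_0$ prime factors above $2q$.

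The second half is independent of $\Delta$. The probability that it fails to span modulo some prime $p>p_0$ dividing $\Delta$ is at most
$$\sum_{p>p_0}(8/p)^{s/2}+2d_0(4/q)^{s/2}\le(p_0+2d_0)(8/p_0)^{s/2}.$$
Since $(8/p_0)^{s/2}=4^{-m}$, the total failure probability over all $I$ is at most $(p_0+2d_0+1)2^{-m}\le\delta/2$.

Outside these events, the index in $\mathbb Z^{d_0}$ of the lattice generated by $\{a_i\}_{i\in I}$ divides $\Delta$. It has no prime factor above $p_0$, because the rows cannot span modulo a prime that divides the index. Each prime occurs in it with exponent at most $2d_0\log_2q$. The index therefore divides $Q$, which proves the claim. ∎

We now describe $\Psi$ as a program on nonnegative registers. An instruction replaces one register by $\sigma$ of a linear combination of registers, with coefficients in $[-12,12]$. It takes one ReLU layer, since $\sigma$ preserves the other registers. Multiplication by a constant $K>0$ takes $O(\log(2+K))$ instructions, and $\min\{a,b\}=a-\sigma(a-b)$ takes two. Signed numbers use two registers. The program keeps $h$ and $r$ throughout and runs rounds $t=1,\dots,m+1$.

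**Finding active neurons.** We use shifted thresholds, in the spirit of the shifted grids of Yarotsky (2018). Put $H_i=32m^3h_i$. In round $t$, compute
$$\beta_i=\sigma(H_i-3tr)-\sigma(H_i-(3t+1)r),$$
$$\gamma_t=\min\Big\{r,\ \min_i\big[\sigma(3tr-H_i)+\sigma(H_i-(3t+1)r)\big]\Big\}.$$
The $m+1$ open intervals $((3t-1)r,(3t+2)r)$ are disjoint. One of them contains no $H_i$, and that round has $\gamma_t=r$.

Suppose $\gamma_t>0$. Then every $\beta_i$ equals $0$ or $r$, and $I=\{i:\beta_i=r\}$ contains only active neurons. It contains every index in (4), since these have $H_i\ge4mr\ge(3t+1)r$. Thus $|I|\ge m/10$.

**Computing the coefficients.** By Lemma 5, for each $j$ the system
$$\sum_{i\in I}\lambda_ia_i=Qe_j,\qquad\lambda_i=0\ \text{ for }i\notin I,$$
has an integer solution. An integer solution of a linear system, if one exists, can be found in time polynomial in the bit length of the system (Kannan and Bachem, 1979). We have $\log Q=O(d_0\log q)$. Hence a circuit of $S=\mathrm{poly}(m,\log q)$ NOR gates, with the $a_i$ hard-wired, maps the indicator of $I$ to the binary digits of the positive and negative parts of such a solution.

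We evaluate this circuit with $O(1)$ registers, using the stack encoding of Siegelmann and Sontag (1995). A bit $b$ is represented by $br$, and a list of bits by $Z=r\sum_{l\ge1}b_l4^{-l}$.

- To push a bit, set $Z\leftarrow(br+Z)/4$.
- The top bit is $b_1r=\sigma(12Z-r)-\sigma(12Z-2r)$. To pop it, set $Z\leftarrow4Z-b_1r$.
- To read any bit, pop a copy of $Z$ the required number of times.
- The NOR of two bits is $\sigma(r-br-b'r)$.

We push $\beta_1,\dots,\beta_m$ and then the value of each gate in order. This takes $O((m+S)^2)$ instructions.

**Recovering the input.** Since $0\le h_i\le r$, the product of $h_i$ with a bit is $bh_i=\sigma(h_i-r+br)$. Horner's rule on the binary digits therefore computes
$$v_t=\frac qQ\sum_i\lambda_ih_i=\frac1Q\sum_{i\in I}\lambda_ia_i^\top x=x_j.$$
If $\gamma_t=0$, the same instructions produce some real number $v_t$, which Lemma 4 allows. In either case, we add the $t$-th term of (3) to an accumulator for coordinate $j$ and clear the scratch registers. One more register holds the running sum of the $\gamma_t$. After the last round, Lemma 4 shows that the accumulator minus $r$ equals $x_j$.

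The program has $m+d_0+O(1)$ registers and $\mathrm{poly}(m,\log q)$ instructions. We pad it with identity layers so that its length does not depend on $U$. This proves (b).

### A.3 Logarithmic depth

We use the GLM-tron iteration of Kakade et al. (2011). Take $m=\lceil C(d_0+\log(1/\delta))\rceil$. With probability at least $1-\delta$, the conclusion of Lemma 3 holds and, by (F2), the map $F(x)=\frac1mU^\top\sigma(Ux)$ is $C_1$-Lipschitz for an absolute constant $C_1\ge1$.

Apply Lemma 3 with $a=x-x'$ and $b=x+x'$. For a row satisfying (2), the larger of $u_i^\top x$ and $u_i^\top x'$ is at least $|u_i^\top a|/2$. Hence $|\sigma(u_i^\top x)-\sigma(u_i^\top x')|\ge|u_i^\top a|/2$. The other rows contribute nonnegative terms to the following inner product, so
$$\langle F(x)-F(x'),x-x'\rangle\ge\|x-x'\|^2/320.$$
Set $\alpha=1/(320C_1^2)$, $x^{(0)}=0$, and
$$x^{(t+1)}=x^{(t)}+\tfrac\alpha mU^\top\big(h-\sigma(Ux^{(t)})\big).$$
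Expanding the square gives $\|x^{(t+1)}-x\|^2\le(1-\alpha/320)\|x^{(t)}-x\|^2$. Each iteration takes two layers holding $h$, $\sigma(\pm x^{(t)})$ and $\sigma(Ux^{(t)})$, with weights in $[-1,1]$. Running $O(\log(1/\eta))$ iterations proves (c). ∎

## Appendix B: Proof of Theorem 2

### B.1 Proof of Lemma 2

Put
$$p=m+1,\qquad t=C_0\sqrt{\log(n/\delta)},\qquad\kappa=\frac t\varepsilon\sqrt{\frac pn}.$$
We use (F1), (F2) and (F4) a total of $O(n^2)$ times, and choose the absolute constant $C_0$ so that these uses fail with total probability at most $\delta/2$. We use Lemma 3 and (F3) once each, with failure probability $\delta/4$. The hypothesis on $n$ makes $\kappa$ smaller than any prescribed absolute constant. Note that $\varepsilon\sqrt n\ge1$ and $\kappa\varepsilon^2n\ge1$.

**Layer 1.** Let $\rho(x)=\sum_{i\le n}h_i(x)$. By (F2), $h$ is $C\sqrt n$-Lipschitz. Lemma 3, applied to the $n-m\ge n/2$ unperturbed rows, gives $\rho(x)\ge n\|x\|/80$. Condition on $U^1$. For a vector $\xi$ as in (F4), with the probability stated there,
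$$|\xi^\top h(x)|\le C\nu\kappa\varepsilon\,\rho(x)\qquad\text{for all }x.\tag{5}$$

**Layer 2.** Write $M=U^2$, and let $V$ consist of the first $p$ rows of $U^3$. By (F2), the singular values of $V$ are at least $\sqrt n/2$. Put $V^+=V^\top(VV^\top)^{-1}$, and let $P=V^+V$ be the projection onto the row space of $V$.

The columns of $V$ have norm at most $\sqrt p$. So the rows of $V^+$ have norm at most $4\sqrt p/n$, and row $i$ of $P$ has norm $\sqrt{P_{ii}}\le2\sqrt{p/n}$. Then (F1) gives
$$\|PM\|_{\max}\le2\kappa\varepsilon,\qquad\|P\mathbf 1\|_\infty\le2\kappa\varepsilon.$$
For the first bound, condition on $V$. For the second, multiply the columns of $V$ by independent uniform signs $s_l$. This preserves the law of $V$ and turns $|(P\mathbf 1)_i|$ into $|\sum_lP_{il}s_l|$.

Let $R\in\mathbb R^{p\times n}$ have rows $\mathbf 1^\top,\varepsilon e_1^\top,\dots,\varepsilon e_m^\top$. Its columns have norm at most $2$, so $\|V^+R\|_{\max}\le8\kappa\varepsilon$. Replace $M$ by
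$$\tilde M=(I-P)\Big(M+\frac\varepsilon2\mathbf 1\mathbf 1^\top\Big)+V^+R.$$
Then $\|\tilde M-M\|_{\max}\le\varepsilon/2+C\kappa\varepsilon\le\varepsilon$ and $V\tilde M=R$. The pre-activation of layer 2 is
$$z=\frac{\varepsilon\rho}2(I-P)\mathbf 1+(I-P)Mh+V^+Rh.\tag{6}$$

Given $V$, the vector $M^\top(I-P)e_i$ has independent entries and satisfies the hypothesis of (F4) with $\nu=1$. By (5), every entry of the second term of (6) has absolute value at most $C\kappa\varepsilon\rho$. The entries of the third term are bounded by $8\kappa\varepsilon\rho$. Hence $z_i\ge\varepsilon\rho/4$ for all $i$ and $x$, and layer 2 outputs $z$ itself.

**Layer 3.** We leave the first $p$ rows unchanged. They output
$$\zeta=Rh=(\rho,\varepsilon h_1,\dots,\varepsilon h_m).$$
Let $v$ be any other row. We bound its inner product with the three terms of (6). For the first, use (F1) given $V$. For the second, use (5) given $V$ and $v$, with $\nu=\sqrt n$. For the third, use $\|v\|\le\sqrt n$, $\|V^+\|\le2/\sqrt n$ and $\|Rh\|\le2\rho$. For all $x$, this gives
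$$|v^\top z|\le\big(\varepsilon t\sqrt n+C\kappa\varepsilon\sqrt n+4\big)\rho\le C\kappa\varepsilon^2n\rho.$$
On the other hand, $\varepsilon\mathbf 1^\top z\ge\varepsilon^2n\rho/4$. Replacing $v$ by $v-\varepsilon\mathbf 1$ makes this neuron output zero everywhere.

**Layer 4.** Only the first $p$ weights $(b_0,\dots,b_m)$ of each row now matter. Replace $b_0$ by $b_0+\varepsilon\,\mathrm{sign}(b_0)$. Since $|\sum_{i\ge1}b_i\varepsilon h_i|\le\varepsilon\rho$, the pre-activation is always nonnegative if $b_0>0$, and always nonpositive if $b_0<0$. Layer 4 therefore outputs $G\zeta$, where $G\in\mathbb R^{n\times p}$ has i.i.d. rows
$$\mathbb I\{b_0>0\}\,(b_0+\varepsilon,b_1,\dots,b_m).$$
For a unit vector $a$, each entry of $Ga$ has second moment at least $\frac16$ and fourth moment at most $C$. The Paley–Zygmund inequality and (F3) give $\|Ga\|_1\ge cn\|a\|$ for all $a$.

**Layer 5.** The compact convex set $\{G^\top y:\|y\|_\infty\le\varepsilon\}$ has support function $a\mapsto\varepsilon\|Ga\|_1$. It therefore contains the ball of radius $c\varepsilon n$. By (F1), each row $v$ of $U^5$ has $\|G^\top v\|\le2t\sqrt{pn}=2\kappa\varepsilon n$. Also, $1/\varepsilon\le\kappa\varepsilon n$.

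Thus, for every $a$ with $\|a\|\le1/\varepsilon$, there is $y\in[-\varepsilon,\varepsilon]^n$ with $G^\top(v+y)=a$. The neuron then outputs $\sigma(a^\top\zeta)$. The choice $a=e_{i+1}/\varepsilon$ gives $h_i$, and $a=0$ gives zero. We make the appropriate choice in each block. ∎

### B.2 Assembling the network

Apply the matching case of Theorem 1, with failure probability $\delta/3$, to the first $m$ rows of $U^1$. This defines $Y^1$ and $\Psi$. If it fails, set $Y^1=0$. Enlarge $w$ to $2md$ in case (a), and to $\max\{w,2d\}$ in cases (b) and (c).

Let $\hat x$ denote the output of $\Psi$. Form a network $\Phi$ from the following parts, in order:

1. the $T$ hidden layers of $\Psi$;
2. one layer computing $(\sigma(\hat x),\sigma(-\hat x))$;
3. $D-L-T-6$ identity layers;
4. the target $f$, with first matrix $[W^1,-W^1]$.

The depth hypothesis makes $D-L-T-6$ nonnegative. The network $\Phi$ has $D-5$ weight matrices with entries in $[-B,B]$, and it outputs $f(\hat x)$. Pad its input and hidden layers with zeros to size $w$.

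Substituting the bounds of Theorem 1, the width hypothesis implies in each case that
$$n\ge C'w\big(\varepsilon^{-2}\log(nD/\delta)+B/\varepsilon\big),\tag{7}$$
where $C'$ is as large as we like when the constant in Theorem 2 is large. We also have $\|Y^1\|^2\le w\le n$. In case (a), this follows from $\|Y^1\|^2\le md_0$. By Lemma 2, except with probability $\delta/3$, layer 5 can be made to store the input of $\Phi$.

Apply Lemma 1 to each block of each row of $U^6,\dots,U^D$. There are at most $n^2D$ such blocks. By (7), all applications succeed except with probability $\delta/3$. This event does not involve $f$, and on it every block sum can be set to any value in $[-B,B]$.

Suppose a layer stores $z$, and let $A$ be the next matrix of $\Phi$. For each neuron in block $i$ of the next layer, set the sum of its weights from block $j$ to $A_{ij}$. That layer then stores $\sigma(Az)$. In the output layer, do the same with one row for each output coordinate.

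By induction, $g_{\mathcal Y}(x)=f(\hat x)$ for all $x$, and only the last $L$ perturbations depend on $f$. In cases (a) and (b), $\hat x=x$. In case (c), $\|f(\hat x)-f(x)\|\le\eta\|x\|$. ∎

## Appendix C: Proof of Theorem 3

### C.1 Two layers

For two distinct rows $u_i,u_j$ of $U^1$, count the coordinates where both exceed $\frac34$. Count also those where $u_i$ exceeds $\frac34$ and $u_j$ is below $-\frac34$. Each count is $\mathrm{Bin}(d_0,\frac1{64})$. Since $n\le e^{cd_0}$, all these counts are at least $d_0/128$, except with probability $2e^{-cd_0}$.

After any feasible perturbation, these entries keep their signs and have absolute value at least $\frac14$. Thus $c\sqrt{d_0}\le\|\tilde u_i\|\le2\sqrt{d_0}$. The unit vectors $\hat u_i=\tilde u_i/\|\tilde u_i\|$ satisfy $\|\hat u_i\pm\hat u_j\|^2\ge2^{-11}$, and so
$$|\hat u_i^\top\hat u_j|\le1-2^{-12}\qquad(i\ne j).$$

Write the first output coordinate as $\sum_i\alpha_i\sigma(\hat u_i^\top x)$. Except with probability $e^{-cn}$, at least $n/8$ entries in the first row of $U^2$ exceed $\frac34$ in absolute value. Then $\|\alpha\|^2\ge cnd_0$.

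We now combine a Hermite expansion with diagonal dominance, as in the kernel eigenvalue bounds of Oymak and Soltanolkotabi (2020). For even $k\ge2$, the normalized Hermite coefficients of $\sigma$ satisfy
$$\mu_k^2=\frac{((k-3)!!)^2}{2\pi\,k!}\ge ck^{-5/2}.$$
A linear function has no Hermite component of degree at least $2$. So for $\xi\sim\mathcal N(0,I_{d_0})$,
$$\mathbb E\|g_{\mathcal Y}(\xi)-W\xi\|^2\ge\sum_{k\ge2}\mu_k^2\sum_{i,j}\alpha_i\alpha_j(\hat u_i^\top\hat u_j)^k.$$
Each inner sum equals $\|\sum_i\alpha_i\hat u_i^{\otimes k}\|^2$ and is nonnegative. For $k\ge C\log n$ we have $n(1-2^{-12})^k\le\frac12$, so the inner sum is at least $\|\alpha\|^2/2$. The right side is therefore at least $cnd_0(\log n)^{-3/2}$. By homogeneity, the left side is at most $d_0\sup_{\|x\|\le1}\|g_{\mathcal Y}(x)-Wx\|^2$. This proves (a).

### C.2 Small perturbations

Keep only the first output coordinate. Put $A^\ell=U^\ell/\sqrt{n/6}$ and $E^\ell=Y^\ell/\sqrt{n/6}$. For the unperturbed network, define
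$$h^0=e_1,\qquad z^\ell=A^\ell h^{\ell-1},\qquad h^\ell=\sigma(z^\ell),\qquad\Sigma^\ell=\mathrm{diag}\big(\mathbb I\{z^\ell>0\}\big).$$
Let $J_{b,a}=A^b\Sigma^{b-1}\cdots A^{a+1}\Sigma^a$ for $1\le a<b\le D$, and let $J_{a,a}=I$.

**Norms.** The sequence $\|h^\ell\|^2$, $\ell<D$, is a martingale. Its increment at step $\ell$ has conditional variance at most $6\|h^{\ell-1}\|^4/n$. Its final variance is therefore at most $(1+6/n)^D-1$. Since $D\le cn$, the maximal inequality gives $\frac12\le\|h^\ell\|\le2$ for all $\ell<D$, with probability at least $0.95$.

**Margins.** If $u$ has independent $\mathrm{Unif}[-1,1]$ entries and $a$ is a unit vector, the density of $u^\top a$ is at most $1/\sqrt2$ (Ball, 1986). By a union bound, with probability at least $0.9$,
$$|z_i^\ell|\ge\frac{c_1\|h^{\ell-1}\|}{n^{3/2}D}\quad\text{for all }\ell,i,\qquad\text{and}\qquad|z^D|\ge\frac{c_1\|h^{D-1}\|}{\sqrt n},$$
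where $c_1>0$ is absolute.

**Jacobians.** We use the sign symmetry of the rows, as in Hanin (2018). If $v$ is determined by the layers before $\ell$, then conditionally on those layers,
$$\mathbb E\|\Sigma^\ell A^\ell v\|^2\le\|v\|^2,\qquad\mathbb E(A^\ell v)_i^2=2\|v\|^2/n.$$
Thus each row of each $J_{b,a}$ has expected squared norm at most $2$. There are at most $nD^2$ such rows. With probability at least $0.95$, their squared norms sum to at most $40nD^2$. The Cauchy–Schwarz inequality then gives $\sum_{a\le b}\|e_i^\top J_{b,a}\|\le C\sqrt n\,D^{3/2}$ for all $b,i$.

**Induction.** These events hold together with probability at least $0.8$. Fix any feasible perturbation, and mark perturbed quantities with a tilde. We claim that $|\tilde z_i^b-z_i^b|\le|z_i^b|/2$ for all $b,i$.

Suppose the claim holds in the layers before $b$. Their activation patterns are then unchanged, and $\|\tilde h^{a-1}\|\le3$ for $a\le b$. Consequently,
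$$\tilde z^b-z^b=\sum_{a\le b}J_{b,a}E^a\tilde h^{a-1},\qquad\|E^a\tilde h^{a-1}\|\le C\varepsilon\sqrt n.$$
Each entry of this difference has absolute value at most $C\varepsilon nD^{3/2}$. For $\varepsilon\le c(nD)^{-5/2}$, this is at most half the margin, which proves the claim.

Undoing the normalization, the first output has absolute value
$$(n/6)^{D/2}\,|\tilde z^D|\ge\frac{c_1\sqrt n}{24}.$$
Since $n\ge D/c\ge2/c$, this is at least $2$ when $c$ is small enough. ∎
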